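# Byzantine-Robust Muon: A Short Convergence Proof via a Single Seminorm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muon and related optimizers can be protected against Byzantine workers by robustly aggregating the workers' momenta. Malinovsky, Demidovich and Richtárik (2026) proved a convergence theorem for this method that covers non-convex objectives, arbitrary norms and heterogeneous data. We give a self-contained proof of about one page, with no additional assumption and no larger constant. Existing arguments follow the mean and the spread of the honest momenta separately. We observe that the aggregator's guarantee combines the two into one seminorm. Momentum is an average of past gradients, so one triangle inequality leaves only a stale exact gradient and a sum of orthogonal noises to estimate. The same lemma gives their inexact-oracle theorem. It also gives their star-convex theorem, without a Lyapunov function and for a wider range of weight decay.

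## 1 Introduction

The cost of training a large neural network depends heavily on the optimizer. A recent alternative to coordinate-wise adaptive methods is Muon (Jordan et al., 2024), which moves each weight matrix along the orthogonalized momentum.

In theoretical work, Muon is treated as a linear minimization oracle (LMO) method (Pethick et al., 2025) or as a non-Euclidean trust-region method (Kovalev, 2025). Both treatments generalize the analysis of normalized SGD with momentum by Cutkosky and Mehta (2020). Shulgin et al. (2025) allow the oracle to be inexact.

When training is distributed, some workers may be *Byzantine* and send arbitrary messages. A standard defense is to apply a robust aggregator to worker momenta (Karimireddy et al., 2021). Yang et al. (2024) and Bolatov et al. (2026) combine this defense with a normalized Euclidean step. Malinovsky, Demidovich and Richtárik (2026), cited below as MDR, treat arbitrary norms and let the heterogeneity grow with the gradient. Their non-convex theorem is the subject of this paper.

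The proofs of Karimireddy et al., Bolatov et al. and MDR all have two branches. One shows that the mean of the honest momenta tracks the gradient. The other bounds the aggregation error through the spread of those momenta. Each branch needs its own analysis of how momentum evolves. Our proof has no such split, because we pass from momenta to individual gradients *before* separating mean from spread. Table 1 shows what this removes from the argument of MDR, which is the only earlier proof of their theorem that we know.

**Table 1.** How the two proofs handle each task.

| Task | MDR | This paper |
|---|---|---|
| Error of the honest mean | An error recursion, derived and then unrolled | One triangle inequality, (7) |
| Spread of the honest momenta | A second expansion, with round-dependent weights | The same inequality |
| Initialization | Carried through the weight, noise, mean and spread estimates | The tail of one fixed weight sequence |
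| Trust-region step | Three descent lemmas (exact, weight decay, inexact) | One comparison, (10) |
| Past gradients, star-convex case | A Lyapunov function with an auxiliary sequence | A weighted sum |

Several ingredients are borrowed. Bernstein et al. (2018) split momentum into stale gradients and martingale noise, and Mitliagkas et al. (2016) relate momentum to a geometric delay. Gaucher et al. (2026) view a robust aggregate of exact gradients as an inexact gradient oracle. The comparison (10) is familiar from Frank–Wolfe methods with inexact gradients (Jaggi, 2013), and the comparison point for weight decay is due to Kovalev (2025). Like MDR, we use the orthogonality of the noise and absorb the relative heterogeneity after summing over rounds. No result of these papers is invoked in our proofs.

## 2 Contribution

- We prove the non-convex theorem of MDR at full strength (Theorem 1). The whole proof is Appendix A, and it consists of one lemma and a telescoping sum.
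- We deduce their star-convex and inexact theorems from the same lemma (Theorems 2 and 3). In the star-convex case, the condition $\beta<\alpha$ weakens to $\beta<2\alpha$.
- We obtain two extensions because the argument uses less structure. Changing the weights covers Nesterov momentum (Remark 1). Changing the seminorm covers second-moment aggregators under relative heterogeneity, for which MDR need a bound on the gradients (Corollary 1).

## 3 Preliminaries

Let $\mathcal X$ be a finite-dimensional inner-product space with Euclidean norm $\|\cdot\|_2$. Among $n$ workers, a fixed set $\mathcal G$ of size $G\ge\max\{2,(1-\delta)n\}$ is honest, where $0\le\delta<1/2$. The problem is

$$
\min_{x\in\mathcal X} f(x),\qquad f:=\frac1G\sum_{i\in\mathcal G}f_i ,
$$

where each $f_i$ is differentiable and $f_{\inf}:=\inf f>-\infty$. Bold letters denote tuples $\mathbf z=(z_i)_{i\in\mathcal G}$, and $\bar z$ is the mean of such a tuple. We write $\operatorname{avg}_{i\ne i'}$ for the average over ordered pairs of distinct honest workers.

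**Robust aggregation.** We work with the first-moment notion used by MDR.

**Definition 1 ($(\delta,c)$-robust aggregator).** An aggregator is $(\delta,c)$-robust, for $c\ge0$, if on random inputs $z_1,\dots,z_n$ its output $\hat z$ satisfies

$$
\mathbb E\|\hat z-\bar z\|_*\le c\delta\,\operatorname{avg}_{i\ne i'}\mathbb E\|z_i-z_{i'}\|_* .
$$

Only the product $a:=c\delta$ enters the bounds.

**Trust-region geometry.** Steps are measured in an arbitrary norm $\|\cdot\|$, and $\|\cdot\|_*$ is its dual. Muon corresponds to the operator norm and the nuclear norm.

**Assumptions.** The starting point $x^0$ is deterministic, and $g_i^k$ is the stochastic gradient of worker $i$ at the iterate $x^k$. The history of the run is a filtration $(\mathcal F^k)_{k\ge-1}$, with $\mathcal F^{-1}$ trivial, such that $g_i^k$ and $x^{k+1}$ are $\mathcal F^k$-measurable.

**Assumption 1 (Stochastic gradients).** Conditionally on $\mathcal F^{k-1}$, the noises $\xi_i^k:=g_i^k-\nabla f_i(x^k)$, $i\in\mathcal G$, are independent, have mean zero and satisfy $\mathbb E[\|\xi_i^k\|_2^2\mid\mathcal F^{k-1}]\le\sigma^2$.

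**Assumption 2 (Smoothness).** For all $x,y$, we have $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$, where $L>0$.

MDR assume this for every $f_i$, which implies it for $f$. Integration along a segment gives

$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2. \tag{1}
$$

**Assumption 3 (Norm equivalence).** For all $z$, we have $\|z\|_*\le\kappa\|z\|_2$.

**Assumption 4 (Star-convexity).** There is a minimizer $x^*$ of $f$ such that $f(tx^*+(1-t)x)\le tf(x^*)+(1-t)f(x)$ for all $x$ and all $t\in[0,1]$.

**Assumption 5 ($(B,\zeta)$-heterogeneity).** There are $B,\zeta\ge0$ such that, for all $x$,

$$
\frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|_*\le B\|\nabla f(x)\|_*+\zeta .
$$

## 4 Robust Non-Euclidean Optimization

### 4.1 Algorithm Description

The method has a radius $\eta>0$, a momentum weight $\alpha\in(0,1]$ and a weight decay $\beta\in[0,1)$. Put $q:=1-\alpha$.

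**Algorithm 1 (Byzantine-Robust Muon; MDR).** In round $k=0,1,\dots$:

1. Each honest worker sends its momentum, defined by $m_i^0=g_i^0$ and $m_i^k=qm_i^{k-1}+\alpha g_i^k$ for $k\ge1$. The other workers send arbitrary vectors.
2. The server aggregates the $n$ messages into $m^k$.
3. The server picks $d^k\in\arg\min_{\|d\|\le1}\langle m^k,d\rangle$ and sets $x^{k+1}=(1-\beta)x^k+\eta d^k$.

Step 3 minimizes $\langle m^k,\cdot\rangle$ over the ball of radius $\eta$ centered at $(1-\beta)x^k$.

### 4.2 Convergence Guarantees

Define

$$
\mu:=\frac q\alpha,\qquad \theta:=\sqrt{\frac{\alpha}{2-\alpha}},\qquad s:=\kappa\sigma\Big(\frac1{\sqrt G}+\sqrt2\,a\Big).
$$

In these terms, the constants of MDR are

$$
C_0=2s+4aB\|\nabla f(x^0)\|_*,\qquad C_1=1+4\mu,\qquad C_2=2s\theta+4a\zeta .
$$

They write $s\theta$ as $V_G+c\delta V_P$. Let $\Delta_k:=\mathbb Ef(x^k)-f_{\inf}$.

**Theorem 1 (Non-convex case).** *Run Algorithm 1 with $\beta=0$ and a $(\delta,c)$-robust aggregator. Under Assumptions 1, 2, 3 and 5, if $4aB<1$, then for every $K\ge1$,*

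$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|_*\le\frac{\Delta_0/(\eta K)+C_1L\eta/2+C_2+\mu C_0/K}{1-4aB}.
$$

*The right-hand side also bounds $\min_{k<K}\mathbb E\|\nabla f(x^k)\|_*$ and the expected gradient norm at an independently and uniformly chosen iterate.*

MDR state this with $C_0/(\alpha K)$ as the last term of the numerator. Their bound follows because $\mu\le1/\alpha$.

**Theorem 2 (Star-convex case).** *Run Algorithm 1 with a $(\delta,c)$-robust aggregator, $0<\beta<\min\{1,2\alpha\}$ and $\eta\ge\beta\max\{\|x^0\|,\|x^*\|\}$. Under Assumptions 1–5, for every $K\ge0$,*

$$
\Delta_K\le\Big(1-\frac\beta2\Big)^K(\Delta_0+qC_3)+\frac2\beta\Big(C_4+\frac{L\widetilde K_B^2}{\beta}\Big),
$$

*where*

$$
C_3=\frac{\eta C_0}{\alpha-\beta/2},\qquad C_4=\frac{4L\eta^2}{\alpha}+\eta C_2,\qquad \widetilde K_B=4a\eta\alpha B\,\frac{1-\beta/2}{\alpha-\beta/2}.
$$

MDR require $\beta<\alpha$. They have $C_3$ in place of $qC_3$, and $K_B=4a\eta\alpha B(1-\beta)/(\alpha-\beta)$ in place of $\widetilde K_B$. Their bound follows because $(1-t)/(\alpha-t)=1+q/(\alpha-t)$ is nondecreasing for $t<\alpha$.

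### 4.3 Inexact Muon

Approximate orthogonalization is modeled as in Shulgin et al. (2025). The server sets $x^{k+1}=x^k+\eta\hat d^k$, where $\|\hat d^k-d^k\|\le\bar\delta<1$ for some exact direction $d^k$.

**Theorem 3 (Inexact non-convex case).** *Use this update in the setting of Theorem 1. If $4aB<1-\bar\delta$, then*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|_*\le\frac{\Delta_0/(\eta K)+C_{1,\bar\delta}L\eta/2+C_2+\mu C_0/K}{1-\bar\delta-4aB},
$$

*where $C_{1,\bar\delta}=(1+\bar\delta)^2+4(1+\bar\delta)\mu$.*

Here too, the statement of MDR follows from $\mu\le1/\alpha$.

## 5 Conclusion

A robust aggregator defines a seminorm on the tuple of honest messages, and this seminorm bounds the server's error. By convexity, the systematic part of that error can be estimated one past round at a time. Momentum then enters the non-convex bound through two numbers only: its mean delay $\mu$ and the Euclidean length $\theta$ of its weights.

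# Appendix

## A Analysis for Non-Convex Functions

**Notation.** Write $\gamma_k:=\mathbb E\|\nabla f(x^k)\|_*$ and $e_k:=\mathbb E\|m^k-\nabla f(x^k)\|_*$. Let $p_j:=\alpha q^j$ for $j\ge0$, with $0^0=1$, and let $\tau_k:=\sum_{j>k}p_j=q^{k+1}$. Geometric series give

$$
\sum_{j\ge0}p_j=1,\qquad \sum_{j\ge0}jp_j=\sum_{k\ge0}\tau_k=\mu,\qquad \sum_{j\ge0}p_j^2=\theta^2. \tag{2}
$$

**Lemma 1 (Error of the aggregate).** *Suppose that Assumptions 1, 2, 3 and 5 hold, that the aggregator is $(\delta,c)$-robust, and that $\|x^{t+1}-x^t\|\le\ell$ for all $t$ and some constant $\ell$. Then*

$$
2e_k\le2L\ell\mu+C_2+C_0\tau_k+4aB\sum_{j=0}^kp_j\gamma_{k-j}, \tag{3}
$$

*and therefore*

$$
\sum_{k<K}2e_k\le K(2L\ell\mu+C_2)+\mu C_0+4aB\sum_{k<K}\gamma_k. \tag{4}
$$

*Proof.* **Step 1 (the seminorm).** On integrable random tuples, define the seminorm

$$
N(\mathbf z):=\mathbb E\|\bar z\|_*+a\operatorname{avg}_{i\ne i'}\mathbb E\|z_i-z_{i'}\|_*. \tag{5}
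$$

All tuples below are integrable, since $\|x^t-x^0\|\le t\ell$ and the noises have finite variance. Let $\mathbf z-v$ denote the tuple $(z_i-v)_{i\in\mathcal G}$, which has the same pairwise differences as $\mathbf z$. Definition 1 gives

$$
e_k\le\mathbb E\|\bar m^k-\nabla f(x^k)\|_*+\mathbb E\|m^k-\bar m^k\|_*\le N\big(\mathbf m^k-\nabla f(x^k)\big). \tag{6}
$$

Read every negative time index as $0$. Then $\mathbf m^k=\sum_{j\ge0}p_j\mathbf g^{k-j}$, because both sides start at $\mathbf g^0$ and obey the momentum update. This is a finite convex combination, as all tuples with $j\ge k$ coincide. Write $\mathbf g^t=\mathbf h^t+\boldsymbol\xi^t$, where $h_i^t:=\nabla f_i(x^t)$. The triangle inequality for $N$ yields

$$
e_k\le\sum_{j\ge0}p_j\,N\big(\mathbf h^{k-j}-\nabla f(x^k)\big)+N\Big(\sum_{j=0}^kp_j\boldsymbol\xi^{k-j}\Big)+\tau_kN(\boldsymbol\xi^0). \tag{7}
$$

**Step 2 (one stale gradient).** The tuple $\mathbf h^{k-j}-\nabla f(x^k)$ has mean $\nabla f(x^{k-j})-\nabla f(x^k)$, whose dual norm is at most $L\ell j$. For its differences, use

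$$
\|\nabla f_i-\nabla f_{i'}\|_*\le\|\nabla f_i-\nabla f\|_*+\|\nabla f_{i'}-\nabla f\|_*
$$

at $x^{k-j}$, average over pairs, and apply Assumption 5. This gives

$$
N\big(\mathbf h^{k-j}-\nabla f(x^k)\big)\le L\ell j+2a(\zeta+B\gamma_{k-j}). \tag{8}
$$

**Step 3 (noise).** The noises $\xi_i^t$, for $i\in\mathcal G$ and $t\ge0$, are pairwise orthogonal for $\mathbb E\langle\cdot,\cdot\rangle$. To see this, take two of them and condition on $\mathcal F^{t-1}$, where $t$ is the larger time index. One factor has mean zero, and the other is either fixed or independent of it. For finitely many constants $\lambda_{it}$, Assumption 3, Jensen's inequality and Pythagoras' theorem therefore give

$$
\mathbb E\Big\|\sum_{i,t}\lambda_{it}\xi_i^t\Big\|_*\le\kappa\sigma\Big(\sum_{i,t}\lambda_{it}^2\Big)^{1/2}.
$$

In (5), the mean has a coefficient vector of length $1/\sqrt G$, and each difference has one of length $\sqrt2$. Hence, for constants $w_0,\dots,w_k$,

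$$
N\Big(\sum_{t=0}^kw_t\boldsymbol\xi^t\Big)\le s\Big(\sum_{t=0}^kw_t^2\Big)^{1/2}. \tag{9}
$$

Insert (8) and (9) into (7). By (2), and since $\gamma_{k-j}=\gamma_0$ for $j>k$,

$$
e_k\le L\ell\mu+2a\zeta+2aB\Big(\sum_{j=0}^kp_j\gamma_{k-j}+\tau_k\gamma_0\Big)+s\theta+s\tau_k .
$$

Doubling gives (3). When (3) is summed over $k<K$, the tails $\tau_k$ add up to at most $\mu$, and the weights $p_j$ attached to any one $\gamma_t$ add up to at most $1$. This gives (4). ∎

**Proof of Theorem 1.** Whenever $\|u\|\le1$, we have $\langle m^k,d^k-u\rangle\le0$ and $\|d^k-u\|\le2$. Thus

$$
\langle\nabla f(x^k),d^k-u\rangle\le\langle\nabla f(x^k)-m^k,d^k-u\rangle\le2\|m^k-\nabla f(x^k)\|_*. \tag{10}
$$

Choose $u$ with $\langle\nabla f(x^k),u\rangle=-\|\nabla f(x^k)\|_*$. Applying (1) to $x^{k+1}=x^k+\eta d^k$ and taking expectations, we obtain

$$
\gamma_k\le\frac{\Delta_k-\Delta_{k+1}}{\eta}+\frac{L\eta}2+2e_k. \tag{11}
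$$

Sum over $k<K$, and use $\Delta_K\ge0$ together with (4) for $\ell=\eta$:

$$
(1-4aB)\sum_{k<K}\gamma_k\le\frac{\Delta_0}{\eta}+K\Big(\frac{(1+4\mu)L\eta}{2}+C_2\Big)+\mu C_0 .
$$

Dividing by $K(1-4aB)$ proves the bound. The average of the $\gamma_k$ is at least their minimum, and it equals the expected gradient norm at a uniformly chosen iterate. ∎

**Remark 1 (Other momentum rules).** The proof uses only the formula $\mathbf m^k=\sum_jp_j\mathbf g^{k-j}$ and the identities (2). Theorem 1 therefore holds for any fixed probability weights of finite mean, with $\mu$ and $\theta$ defined by (2). An example is the Nesterov message $qm_i^k+\alpha g_i^k$, whose weights are $p_0=\alpha(1+q)$ and $p_j=\alpha q^{j+1}$ for $j\ge1$.

## B Analysis for Star-Convex Functions

**Proof of Theorem 2.**

**Step 1 (one round).** The point $x^{k+1}$ is a convex combination of $x^k$ and $\eta d^k/\beta$. So every iterate has norm at most $\eta/\beta$, and $\|x^{k+1}-x^k\|\le2\eta$. The vector $u:=\beta x^*/\eta$ satisfies $\|u\|\le1$ and

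$$
x^{k+1}-x^k=\beta(x^*-x^k)+\eta(d^k-u).
$$

Differentiating Assumption 4 at $t=0$ gives $\langle\nabla f(x),x^*-x\rangle\le f(x^*)-f(x)$. Together with (1) and (10), this shows

$$
\Delta_{k+1}\le(1-\beta)\Delta_k+2L\eta^2+2\eta e_k .
$$

Minimizing (1) over $y$ gives $\|\nabla f(x)\|_*^2\le2L(f(x)-f_{\inf})$, so $\gamma_k^2\le2L\Delta_k$ by Jensen's inequality. Put $\rho:=1-\beta/2$, and note that $\rho-q=\alpha-\beta/2>0$. Applying (3) with $\ell=2\eta$ and using $2+4\mu\le4/\alpha$, we get

$$
\Delta_{k+1}-\rho\Delta_k\le C_4+\eta C_0q^{k+1}+4a\eta B\sum_{j=0}^kp_j\gamma_{k-j}-\frac{\beta}{4L}\gamma_k^2. \tag{12}
$$

**Step 2 (weighted sum).** Multiply (12) by $\rho^{K-1-k}$ and sum over $k<K$. The left-hand side telescopes. On the right, collect the terms containing each $\gamma_t$ and use

$$
\eta C_0\sum_{k\ge0}\Big(\frac q\rho\Big)^{k+1}=qC_3,\qquad 4a\eta B\sum_{j\ge0}p_j\rho^{-j}=4a\eta B\,\frac{\alpha\rho}{\rho-q}=\widetilde K_B .
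$$

The result is

$$
\Delta_K\le\rho^K(\Delta_0+qC_3)+\sum_{t<K}\rho^{K-1-t}\Big(C_4+\widetilde K_B\gamma_t-\frac\beta{4L}\gamma_t^2\Big).
$$

The quadratic in parentheses is at most $C_4+L\widetilde K_B^2/\beta$, and the powers of $\rho$ add up to at most $2/\beta$. ∎

## C Guarantees under Second-Moment Aggregators

Let $D(\mathbf z):=(\operatorname{avg}_{i\ne i'}\|z_i-z_{i'}\|_2^2)^{1/2}$. Choose $\kappa'$ with $\|\cdot\|_2\le\kappa'\|\cdot\|_*$; for the nuclear norm, $\kappa'=1$ suffices. In place of Definition 1 and Assumption 5, suppose that

$$
\mathbb E\big[\|m^k-\bar m^k\|_2^2\,\big|\,m_1^k,\dots,m_n^k\big]\le c\delta\,D(\mathbf m^k)^2, \tag{13}
$$

$$
\frac1G\sum_{i\in\mathcal G}\|\nabla f_i(x)-\nabla f(x)\|_2^2\le\zeta_2^2+B_2^2\|\nabla f(x)\|_2^2\quad\text{for all }x. \tag{14}
$$

For an aggregator that depends only on the current messages and fresh randomness, (13) is the second-moment premise of MDR applied to deterministic inputs.

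**Corollary 1 (Second-moment aggregators).** *With these replacements, Lemma 1 holds for*

$$
a=\sqrt{c\delta},\qquad\zeta=\kappa\zeta_2,\qquad B=\kappa\kappa'B_2,
$$

*and hence so do Theorems 1–3.*

*Proof.* Replace (5) by the seminorm $N(\mathbf z):=\mathbb E\|\bar z\|_*+a\kappa\,\mathbb ED(\mathbf z)$. Only (6), (8) and (9) need to be checked.

Inequality (6) follows from (13), Assumption 3 and conditional Jensen. For (8), Minkowski's inequality and (14) give $D(\mathbf h^t)\le2(\zeta_2+\kappa'B_2\|\nabla f(x^t)\|_*)$. For (9), take $\mathbf z=\sum_tw_t\boldsymbol\xi^t$. Orthogonality gives $\mathbb ED(\mathbf z)\le(\mathbb E[D(\mathbf z)^2])^{1/2}\le\sqrt2\,\sigma(\sum_tw_t^2)^{1/2}$.

The three theorems use aggregation and heterogeneity only through Lemma 1. ∎

For $B_2>0$, MDR use a bound on the gradients over the reachable set, and they ask for a sharp multiplicative prefactor instead. Corollary 1 gives the prefactor $1-4\kappa\kappa'\sqrt{c\delta}\,B_2$ without any gradient bound. We do not claim that it is sharp.

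## D Extension to Inexact Muon

**Proof of Theorem 3.** Replacing $d^k$ by $\hat d^k$ raises $\langle\nabla f(x^k),d^k\rangle$ by at most $\bar\delta\|\nabla f(x^k)\|_*$. The steps now have length at most $\ell=(1+\bar\delta)\eta$. So (11) becomes

$$
(1-\bar\delta)\gamma_k\le\frac{\Delta_k-\Delta_{k+1}}\eta+\frac{(1+\bar\delta)^2L\eta}2+2e_k .
$$

Summing over $k<K$ and applying (4) gives

$$
(1-\bar\delta-4aB)\sum_{k<K}\gamma_k\le\frac{\Delta_0}\eta+K\Big(\frac{C_{1,\bar\delta}L\eta}2+C_2\Big)+\mu C_0 .
$$

Dividing by $K(1-\bar\delta-4aB)$ completes the proof. ∎
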